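# Optimal intervention treatment distributions for flexible protocols and the sample size they require in causal survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol with a grace period or a range of permitted doses can be implemented by many interventions. Implementations that depend on the observed treatment process are often chosen to ease positivity requirements. We determine how much any choice can achieve, assuming finitely many treatment levels, discrete covariates, no loss to follow-up and hazards that may depend arbitrarily on the past.

A backward recursion on quantile functions assigns to each protocol an effective propensity score, which gives a necessary and sufficient positivity condition. When the treatment and covariate processes of survivors are known, the recursion yields an implementation and an estimator whose mean squared error is within a factor of two of the minimax risk over all implementations. This holds for every sample size and length of follow-up. The lower bound persists even if all implementations are assumed to give the same survival.

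When these processes and the protocol are driven by an irreducible, time-homogeneous, finite-state Markov chain, we find the required sample size up to a constant factor. For root mean squared error $\varepsilon<1/2$ over $J$ intervals it is
$$J^{-\beta}\exp\{\kappa J+\sigma\sqrt J\,\Phi^{-1}(1-2\varepsilon)\},$$
with explicit $\kappa,\sigma,\beta$. Representative interventions and natural grace periods have a strictly larger exponent unless they coincide with an explicit rule. For finite covariate spaces, under positivity and irrelevance of the implementation, we also give an efficient and multiply robust estimator.

**Keywords:** Causal inference, Grace periods, Minimax risk, Positivity, Stochastic treatment strategies

## 1. Introduction

Observational analyses often aim to estimate survival had everyone followed a treatment protocol. Under exchangeability, consistency and positivity, the g-formula of Robins (1986) [1] identifies survival under a fully specified intervention. Realistic protocols are seldom fully specified. "Start treatment within six months" leaves the starting time open, and "exercise at least 30 minutes a day" leaves the duration open. The analyst must complete the protocol by choosing an intervention treatment distribution.

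Common choices include natural and stochastic grace periods [2, 3, 4], representative interventions [5] and threshold interventions [6]. Most of these depend on the observed treatment process. Wen, Marcus and Young (2021) [7] gave sufficient conditions for such interventions to admit doubly robust estimators. They also stressed a principal reason for using them: they can avoid positivity violations. This raises a prior question. For a given protocol, how far can the choice of intervention go in overcoming limited overlap, and which choice goes furthest?

Earlier work addresses neighbouring questions. Crump et al. (2009) [8] and Li et al. (2018) [9] choose the target population of a point treatment to minimize variance. Incremental [10] and flip [11] interventions avoid positivity violations over time, but do not in general make everyone adhere to a protocol. For one given policy, Ma et al. (2021) [12] find the finite-sample minimax risk up to a constant. Chatterjee and Diaconis (2018) [13] relate the sample size of importance sampling for a given target to a Kullback–Leibler divergence. Liu et al. (2019) [14] obtain efficiency gains from a no direct effect assumption.

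In this paper we optimize over all implementations of a protocol, including history-dependent and data-selected ones.

- Theorem 1 solves the optimization over implementations exactly and yields the weakest possible positivity condition.
- Theorem 2 converts this solution into the minimax risk, within a factor of two in finite samples and with the exact constant as $n\to\infty$.
- Theorem 3 determines the required sample size up to a constant factor for Markov treatment and covariate processes.
- Section 7 treats estimation when these processes are unknown.

Several tools are borrowed. The one-step identity behind Theorem 1 is the stop-loss decomposition of comonotonic sums [15]. The lower bound uses a hardest one-dimensional subfamily [16] and a weighted van Trees inequality [17]. The equation defining $\kappa$ comes from entropy-regularized control [18, 19]. The mechanism behind $\beta$ is related to timid and bold play in coding with feedback [20].

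## 2. Observed data structure

We observe $n$ independent copies of $O=(L_0,A_0,Y_1,\dots,L_{J-1},A_{J-1},Y_J)$. The covariate $L_j$ takes countably many values and the treatment $A_j$ finitely many. The variable $Y_j$ indicates survival to interval $j$, with $Y_0=1$. Nothing is recorded after failure, and no one is lost to follow-up.

Write $H_j=(\bar L_j,\bar A_{j-1})$. The law of $O$ has three sets of factors:
$$p_j(l\mid h,a)=\Pr(L_j=l\mid H_{j-1}=h,A_{j-1}=a,Y_j=1),$$
$$f_j(a\mid h)=\Pr(A_j=a\mid H_j=h,Y_j=1),\qquad s_j(h,a)=\Pr(Y_{j+1}=1\mid H_j=h,A_j=a,Y_j=1).$$
They are specified at every history, including those of probability zero. We call $f$ the *observed treatment process* and $(p,f)$ the *design*. The survival probabilities $s=(s_j)$ are unrestricted unless stated otherwise.

For a complete path $z=(\bar l_{J-1},\bar a_{J-1})$ let $\mu(z)=\prod_jp_jf_j$. One can generate $O$ by drawing $Z\sim\mu$, drawing the survival indicators in turn, and erasing the part of $Z$ after failure. Given $O$, the erased part has its conditional law under $\mu$, whatever $s$ is.

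## 3. Intervention treatment distributions compatible with a protocol

A *protocol* specifies a nonempty set $\mathcal A_j(h)$ of permitted treatments at each history. A history is *adherent* if all its treatments were permitted.

An *implementation* is an intervention treatment distribution $q=(q_j)$ with $q_j(\cdot\mid h)$ supported on $\mathcal A_j(h)$. Let $\mathcal G$ be the set of implementations. For $q\in\mathcal G$ put
$$\mu^q(z)=\prod_jp_jq_j,\qquad W^q_j=\prod_{i\le j}\frac{q_i(A_i\mid H_i)}{f_i(A_i\mid H_i)},\qquad W^q=W^q_{J-1},\qquad W_{-1}^q=1 .$$

## 4. Examples of protocols and their implementations

- *Ranges of treatment.* Let $\mathcal A_j=\{a:a\ge\delta\}$. The threshold intervention moves the observed mass below $\delta$ to $\delta$. The *representative intervention* takes $q_j(a\mid h)\propto f_j(a\mid h)I\{a\in\mathcal A_j(h)\}$.
- *Grace periods.* Both levels of a binary treatment are permitted until a deadline, at which only treatment is permitted. The *natural grace period* follows $f_j$ until the deadline, so it is the representative intervention for this protocol. Initiation at a uniformly distributed time is another implementation.
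- *Deterministic strategies.* Every $\mathcal A_j(h)$ is a singleton, and there is one implementation.

None of these rules takes account of how likely adherence will be later on.

## 5. Identification by the generalized g-formula

The generalized g-formula indexed by $q$ is
$$\psi^q(s)=\sum_z\mu^q(z)\prod_{j}s_j(h_j,a_j).$$
Its interpretation as survival under $q$ rests on exchangeability and consistency for the adherent deterministic strategies [1, 7]. It is determined by the observed law, for every $s$, under *generalized positivity*: $\mu^q(z)>0$ implies $\mu(z)>0$. We do not assume this condition.

### 5.1 Generalized positivity

Let $U$ be uniform on $(0,1)$. Start from a nondecreasing function $\pi_J:(0,1)\to[0,1]$ and work backwards.

1. *Covariate step: mix the distributions.* Let $\pi_j(\cdot\mid h,a)$ be the quantile function of $\pi_{j+1}(U\mid H_{j+1})$, where $H_{j+1}=(h,a,L)$ and $L\sim p_{j+1}(\cdot\mid h,a)$ is independent of $U$. For $j=J-1$ set $\pi_j(\cdot\mid h,a)=\pi_J$.
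2. *Treatment step: add the quantiles.* Set
$$\pi_j(\alpha\mid h)=\sum_{a\in\mathcal A_j(h)}f_j(a\mid h)\,\pi_j(\alpha\mid h,a).\tag{1}$$

The output is the random variable $\pi_0(U\mid L_0)$, with $L_0\sim p_0$ independent of $U$. We write $\Pi$ for the output when $\pi_J\equiv1$, and $\Xi$ for the output when $\pi_J(\alpha)=\alpha$.

We call $\Pi$ the *effective propensity score* of the protocol. Its mean is the probability of adherence under $\mu$. For a point treatment, $\Pi$ is the conditional probability of a permitted treatment and $\Xi=\Pi U$.

The recursion also defines implementations. Fix $t>0$. At history $h$, with $r=W^q_{j-1}/t$, find $\alpha\in[0,1]$ such that $\pi_j(\alpha-\mid h)\le r\le\pi_j(\alpha+\mid h)$. Then choose probabilities on $\mathcal A_j(h)$ satisfying
$$f_j(a\mid h)\pi_j(\alpha-\mid h,a)\ \le\ r\,q_j(a\mid h)\ \le\ f_j(a\mid h)\pi_j(\alpha+\mid h,a).\tag{2}$$
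Lower bounds are read as $0$ at $\alpha=0$ and upper bounds as $\infty$ at $\alpha=1$. Such probabilities exist by (1). If $W^q_{j-1}$ is not in $(0,\infty)$, any permitted choice will do.

We call the result the *rank-matching implementation at level $t$*. At a continuity point $\alpha\in(0,1)$ it is
$$q_j(a\mid h)\propto f_j(a\mid h)\,I\{a\in\mathcal A_j(h)\}\,\pi_j(\alpha\mid h,a).$$
Thus it tilts the representative intervention towards treatments after which adherence is more likely.

**Theorem 1.** *For every design, protocol, starting function $\pi_J$ and $t>0$,*
$$\min_{q\in\mathcal G}\sum_zE\{\mu^q(z)-t\mu(z)\pi_J(U)\}_+=E\{1-t\pi_0(U\mid L_0)\}_+ .$$
*The rank-matching implementation at level $t$ attains the minimum.*

The proof is in Appendix A. To interpret the result, define
$$b_q(t)=\sum_z\{\mu^q(z)-t\mu(z)\}_+,\qquad v_q(t)=E_\mu\{\min(W^q,t)^2\}.$$
The first quantity is the share of the intervened population that is lost when weights are capped at $t$. With $\pi_J\equiv1$, Theorem 1 says that $\min_qb_q(t)=E(1-t\Pi)_+$. This is exactly the loss in a point treatment study with propensity score $\Pi$.

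**Corollary 1.1.** *Some implementation satisfies generalized positivity if and only if $\Pi>0$ almost surely. Some implementation satisfies $\mu^q\le t\mu$ if and only if $\Pi\ge1/t$ almost surely.*

**Example 1.** Let $J=2$, with two permitted initial treatments, each observed with probability $1/2$. After the first, a covariate makes the probability of continued adherence $0.1$ or $0.9$ with equal chances. After the second, the values are $0.2$ or $0.4$.

Then $\Pi$ is $0.15$ or $0.65$, so the best possible bound on the weights is $20/3$. Assigning the treatments with probabilities $(1/3,2/3)$ attains it. The representative intervention and the better deterministic strategy both have largest weight $10$.

## 6. Minimax risk over all implementations of a protocol

Analysts sometimes assume that it does not matter how a protocol is implemented [4], a form of treatment variation irrelevance [21]. Let $\mathcal S_0$ be the set of $s$ for which there are functions $V_j(h)$, with $V_J\equiv1$, such that
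$$E(Y_{j+1}V_{j+1}\mid H_j=h,A_j=a,Y_j=1)=V_j(h)\tag{3}$$
for all adherent $h$ and all $a\in\mathcal A_j(h)$. On $\mathcal S_0$ every $\psi^q$ equals $\psi=EV_0(L_0)$.

For a fixed design, known to the analyst, define
$$M_n^-=\inf_{\hat\psi}\sup_{s\in\mathcal S_0}E_s(\hat\psi-\psi)^2,\qquad M_n^+=\inf_{q\in\mathcal G}\inf_{\hat\psi}\sup_{s}E_s(\hat\psi-\psi^q)^2 .$$
The first problem grants irrelevance. The second makes no assumption on the hazards and fixes the implementation in advance.

An analyst might instead select $\hat q\in\mathcal G$ from the data and estimate $\psi^{\hat q}$. The minimax risk of that problem lies between $M_n^-$ and $M_n^+$. Lower bounds on $M_n^-$ also apply when the design is unknown.

### 6.1 Arbitrary follow-up

For real $k>0$ let
$$\rho_k^2=\max_{0\le b\le1}\big\{2b\,E(1-kb\,\Xi)_+-b^2\big\},\tag{4}$$
and let $b_k$ be the maximizer, which is unique and positive.

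**Theorem 2.** *For every design, protocol, $J$, $n$ and $k>0$,*
$$\max\Big\{\frac{k}{n+k}\rho_k^2,\ \ 3b_n^2-2\rho_n^2\Big\}\le4M_n^-\le4M_n^+\le\rho_n^2.\tag{5}$$
*In particular $\rho_n^2/8\le M_n^-\le M_n^+\le\rho_n^2/4$.*

*The upper bound is achieved by the rank-matching implementation $q$ with $\pi_J(\alpha)=\alpha$ and $t=nb_n$, together with*
$$\hat\psi=\tfrac12+\mathbb P_n\big\{\bar W(Y_J-\tfrac12)\big\},\qquad \bar W=E_\mu\{\min(W^q,t)\mid\text{recorded part of }Z\}.\tag{6}$$

Here $\mathbb P_n$ denotes the sample mean. The proof is in Appendix B. One distribution, that of $\Xi$, therefore governs the risk at all sample sizes. Moreover, once the implementation is well chosen, assuming irrelevance can reduce the minimax risk by at most half.

To state the large-sample constant, let $S_{J-1}\equiv1$ and
$$R_j(h)=\Big\{\sum_{a\in\mathcal A_j(h)}\frac{f_j(a\mid h)}{S_j(h,a)}\Big\}^{-1},\qquad S_{j-1}(h,a)=\sum_lp_j(l\mid h,a)R_j(h,a,l).$$
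Put $R=ER_0(L_0)$, with the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$.

**Corollary 2.1.**

*(a) Let the design, protocol and $J$ vary arbitrarily with $n$. Then $M_n^\pm\to0$ if and only if $n\Pi\to\infty$ in probability.*

*(b) If they are fixed, $nM_n^\pm\to R/4$, whether or not $R$ is finite. When $R<\infty$, the implementation $q_j\propto f_jI\{a\in\mathcal A_j\}/S_j$ attains this limit, using (6) with $t=\infty$.*

**Example 2.** Suppose treatment must start within $J$ weeks, there are no covariates, and the observed weekly initiation probability is $\lambda$. Then $R=1/\{1-(1-\lambda)^J\}$, while the natural grace period has
$$E_\mu(W^q)^2=1-(1-\lambda)^{J-1}+(1-\lambda)^{J-1}/\lambda .$$
Take $J=26$ and $\lambda=0.002$, which gives roughly the 5% uptake of pre-exposure prophylaxis reported in [7]. The two second moments are about $20$ and $476$.

### 6.2 Long follow-up

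We now let $J$ grow under the following assumption.

**Condition M.** Along adherent histories there is a state $X_j$, a function of $H_j$ with values in a finite set $\mathcal X$, such that:

1. $\mathcal A_j(H_j)=\mathcal A(X_j)$, and $f_j(a\mid H_j)=f(a\mid X_j)>0$ for permitted $a$.
2. Among survivors, $X_{j+1}$ given $(H_j,A_j)$ has law $p(\cdot\mid X_j,A_j)$.
3. The chain on $\mathcal X$ is irreducible when every permitted treatment is given positive probability.

These objects and the law of $X_0$ do not depend on $J$. The hazards may still depend on the whole history.

Write $pu(x,a)=\sum_{x'}p(x'\mid x,a)u(x')$. Appendix C shows that there are $\kappa\ge0$ and $u:\mathcal X\to\mathbb R$ with
$$e^{-\kappa-u(x)}=\sum_{a\in\mathcal A(x)}f(a\mid x)e^{-pu(x,a)}.\tag{7}$$
Fix such a solution and define the implementation
$$q^\circ(a\mid x)=f(a\mid x)\,e^{\kappa+u(x)-pu(x,a)},\qquad a\in\mathcal A(x).$$
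Let $E^\circ$ denote expectation over $(x,a)$ under the stationary law of the chain run with $q^\circ$. Put
$$w(x,a)=\operatorname{Var}\{u(X')\mid x,a\},\qquad\sigma^2=E^\circ w,$$
where $X'\sim p(\cdot\mid x,a)$.

By irreducibility we can solve the Poisson equation for a function $\chi$ such that
$$d(x,a)=w(x,a)-\sigma^2+p\chi(x,a)-\chi(x)\quad\text{satisfies}\quad\sum_aq^\circ(a\mid x)d(x,a)=0\ \text{ for all }x.$$
Finally let $\beta=E^\circ(d^2)/(8\sigma^2)$, with $\beta=0$ if $\sigma=0$. Below, $\Phi$ and $\phi$ are the standard normal distribution function and density.

**Theorem 3.** *Assume Condition M. If $\sigma>0$, then uniformly in $n$,*
$$M_n^\pm=\frac14\,\Phi\Big(\frac{\kappa J-\beta\log J-\log n}{\sigma\sqrt J}\Big)^2+O(J^{-1/2}).\tag{8}$$
*For any $\sigma\ge0$ and fixed $\varepsilon\in(0,1/2)$, the smallest $n$ with $M_n^\pm\le\varepsilon^2$ is*
$$n^*\asymp J^{-\beta}\exp\big\{\kappa J+\sigma\sqrt J\,\Phi^{-1}(1-2\varepsilon)\big\}.\tag{9}$$
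*The constants depend only on the objects in Condition M and, in (9), on $\varepsilon$.*

The proof is in Appendix C. Informally, $\kappa$ is the smallest achievable growth rate of the log weight, and $\sigma$ measures the fluctuation that covariates add to it.

The factor $J^{-\beta}$ reflects adaptation to the weight accumulated so far. Individuals with a small weight are steered towards treatments with predictable future adherence. Those with a large weight are steered towards treatments with more variable prospects. With $m$ intervals left, the gain is of order $1/m$ per interval, and these gains sum to a multiple of $\log J$.

**Corollary 3.1.** *Assume Condition M. Let $q(a\mid x)$ be a time-homogeneous implementation that is positive on all permitted treatments, with stationary state law $\nu_q$. With unrestricted hazards, estimating $\psi^q$ to a fixed root mean squared error $\varepsilon\in(0,1/2)$ has minimax sample size $\exp\{\kappa_qJ+o(J)\}$, where*
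$$\kappa_q=\kappa+\sum_x\nu_q(x)\,\mathrm{KL}\{q(\cdot\mid x)\,\|\,q^\circ(\cdot\mid x)\}.$$
*In particular, the representative intervention needs exponentially more individuals than (9) unless $pu(x,a)$ is constant over $a\in\mathcal A(x)$ for every $x$.*

**Example 3.** Suppose a refill occurs with probability $\lambda$ in each interval, and the protocol forbids $m$ consecutive intervals without one. The state is the current number of missed intervals, so $\sigma=0$. The optimal exponent and that of the natural grace period satisfy
$$\sum_{i=1}^m\lambda(1-\lambda)^{i-1}e^{\kappa i}=1,\qquad\kappa_q=\frac{\lambda(1-\lambda)^{m-1}\log(1/\lambda)}{1-(1-\lambda)^m}.$$
For $\lambda=0.1$ and $m=20$, we find $\kappa\approx0.017$ and $\kappa_q\approx0.035$. On the exponential scale, the natural grace period needs about the square of the optimal sample size.

**Example 4.** In state $0$, two permitted treatments each have probability $1/2$. The first leads to state $1$ or $2$ with equal chances, and the second leads to state $3$. In state $i\ge1$ the only permitted treatment has probability $f_i$ and leads back to state $0$. If $f_3=\sqrt{f_1f_2}$, then
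$$\kappa=-\tfrac14\log(f_1f_2),\qquad\sigma=\tfrac14|\log(f_1/f_2)|,\qquad\beta=\tfrac1{64}\log^2(f_1/f_2).$$
Thus $\beta$ can take any nonnegative value.

## 7. Estimators when the design is unknown

### 7.1 An estimator based on the efficient influence function

Fix $J$ and let the covariates take finitely many values. Consider the model in which (3) holds, the $p_j$ have fixed supports, $f_j>0$ on permitted treatments and $0<s_j<1$. All three sets of factors are unknown.

With $\tilde R_J=0$, define on adherent histories
$$\tilde S_j=E\{(Y_{j+1}V_{j+1}-V_j)^2+Y_{j+1}\tilde R_{j+1}\mid H_j,A_j,Y_j=1\},\qquad\tilde R_j=\Big\{\sum_{a\in\mathcal A_j}f_j/\tilde S_j\Big\}^{-1}.\tag{10}$$
Let $\tilde W_j=\prod_{i\le j}I(A_i\in\mathcal A_i)\tilde R_i/\tilde S_i$ and
$$D=V_0+\sum_{j=0}^{J-1}Y_j\tilde W_j(Y_{j+1}V_{j+1}-V_j).$$
Given working functions $\hat V_j$, $\hat S_j>0$ and $\hat f_j>0$, with $\hat V_J=1$, compute $\hat R_j$ from the second formula in (10). Define $\hat W_j$ and $\hat D$ by substitution.

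**Theorem 4.** *In this model the efficient influence function of $\psi$ is $D-\psi$, and the efficiency bound is $\operatorname{Var}(V_0)+E\tilde R_0$. For fixed working functions,*
$$E\hat D-\psi=\sum_{j=0}^{J-1}E\Big[Y_j\hat W_{j-1}\hat R_j(\hat V_j-V_j)\sum_{a\in\mathcal A_j}\frac{\hat f_j-f_j}{\hat S_j}\Big].\tag{11}$$
*Hence $\hat D$ is unbiased if, at each $j$, either $\hat V_j$ or $\hat f_j$ is correct, whatever the $\hat S_j$ are. If (3) fails but $\hat f=f$, then $E\hat D=\psi^{\hat q}$ for the implementation $\hat q_j\propto f_jI\{a\in\mathcal A_j\}/\hat S_j$.*

The proof is in Appendix D. The estimator is computed with a fixed number of folds.

1. Outside a given fold, estimate $f_j$.
2. On the same data, for $j=J-1,\dots,0$, use survivors who are adherent through $j$ to regress $Y_{j+1}\hat V_{j+1}$ on $H_j$, giving $\hat V_j$. Then fit the regression in (10) and compute $\hat R_j$.
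3. Evaluate $\hat D$ in the held-out fold, and average over all individuals.

Suppose the fits are consistent and $\sum_j\|\hat f_j-f_j\|\,\|\hat V_j-V_j\|=o_p(n^{-1/2})$. Then (11) and the usual cross-fitting argument [22] show that the estimator is asymptotically efficient. Saturated fits meet these conditions.

### 7.2 Rank matching with an estimated design

**Proposition 1.** *Let $(\hat p,\hat f)$ be estimated from independent data. Suppose that, along adherent paths, each factor is within a multiple $e^{\pm\eta/J}$ of the truth, where $\eta\le1$. Compute $\hat q$ and $\hat\psi$ from Theorem 2 using $(\hat p,\hat f)$. Then, for a universal constant $C$,*
$$\sup_sE_s(\hat\psi-\psi^{\hat q})^2\le\rho_n^2/4+C\eta.$$
*Suppose Condition M holds with $\sigma>0$, and the $s_j$ are bounded away from zero for $j\le|\mathcal X|$. Then for $n\ge2J^4$ the risk (8) is attainable for $\psi^{\hat q}$ without knowing the treatment, transition or initial-state probabilities.*

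The proof is in Appendix D.

## 8. Discussion

Letting an intervention depend on the observed treatment process can ease positivity problems, and the recursion (1) gives the limit of this approach for a given protocol. The recursion uses no hazards, so it can be evaluated at the design stage of a study. Reaching the limit generally requires accounting for future adherence, and ignoring it can be exponentially costly.

Changing the implementation changes the estimand unless (3) holds. When a particular implementation is of scientific interest, it should remain the target. Our lower bounds still apply to it. When (3) holds, the gains concern the same parameter that the usual implementations target.

The results have several limits.

- The upper bound in Theorem 2 uses the design. Section 7 removes this requirement only under further conditions.
- The risks are worst cases over history-dependent hazards. Markov assumptions on the outcome can remove the exponential dependence on $J$ [23].
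- Theorem 3 does not cover reducible chains, although Theorems 1 and 2 do.
- We have considered survival under one protocol. Sharp bounds for contrasts between overlapping protocols are not addressed.

## Appendix A. Proofs for Section 5

**Proof of Theorem 1.** Write $\mu(\cdot\mid h)$ and $\mu^q(\cdot\mid h)$ for the products of the factors that follow $h$. We show by backward induction that, for all $r\ge0$,
$$\min_q\sum_zE\{r\mu^q(z\mid h)-\mu(z\mid h)\pi_J(U)\}_+=E\{r-\pi_j(U\mid h)\}_+,\tag{12}$$
together with the same statement for $(h,a)$ in place of $h$.

For $(h_{J-1},a)$ the statement is the definition. At a covariate step, both products contain the factor $p_{j+1}(l\mid h,a)$, and $q$ can be optimized separately after each $l$. The minimum is therefore the $p_{j+1}$-average of the right side of (12), as required.

At a treatment step, treatments that are not permitted contribute zero. By homogeneity, a permitted $a$ with optimal continuation contributes $E\{rq_a-f_a\pi_j(U\mid h,a)\}_+$, where $q_a=q_j(a\mid h)$ and $f_a=f_j(a\mid h)$. This is also true when $f_a=0$. Subadditivity of the positive part and (1) give
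$$\sum_{a\in\mathcal A_j(h)}E\{rq_a-f_a\pi_j(U\mid h,a)\}_+\ge E\{r-\pi_j(U\mid h)\}_+.$$
Under (2), all terms in braces on the left are nonnegative when $U<\alpha$ and nonpositive when $U>\alpha$. Equality then holds, which proves (12). The continuation problem has $rq_a/f_a$ in place of $r$, matching the update of $W^q/t$.

Take $r=1/t$, average over $L_0$ and multiply by $t$. ∎

**Proof of Corollary 1.1.** The inequality $\mu^q\le t\mu$ is equivalent to $b_q(t)=0$, which gives the second claim.

Taking the infimum over $t$ in $\min_qb_q(t)=E(1-t\Pi)_+$ gives $\inf_q\mu^q\{\mu=0\}=\Pr(\Pi=0)$. The set $\mathcal G$ is a countable product of simplices, hence sequentially compact under pointwise convergence. By Fatou's lemma the infimum is attained. ∎

## Appendix B. Proofs for Section 6.1

**Proof of Theorem 2.**

*Step 1: a saddle point.* Let $g_q(t)=\int_0^tb_q(r)\,dr$. Integrating term by term gives
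$$g_q(t)=t\sum_zE\{\mu^q(z)-t\mu(z)U\}_+=\tfrac12v_q(t)+tb_q(t).$$
By Theorem 1, $g(t):=\min_qg_q(t)=tE(1-t\Xi)_+$. This function is concave, as a minimum of concave functions.

The variable $\Xi$ has no positive atom. Indeed, this property says that a quantile function is strictly increasing where it is positive, and both steps of the recursion preserve it. So $g$ is differentiable for $t>0$, with
$$g'(t)=2E(1-t\Xi)_+-\Pr(t\Xi<1).\tag{13}$$

With $t=kb$, the objective in (4) is $2g(t)/k-t^2/k^2$. It is strictly concave, and $g'\le g'(0+)=1$. Its maximizer $b=b_k$ is therefore unique, lies in $(0,1]$ and satisfies $g'(t)=b$.

Let $q^*$ be the rank-matching implementation at this $t$. The differentiable function $g_{q^*}-g$ is nonnegative and vanishes at $t$. Hence $b_{q^*}(t)=g'(t)=b$.

Put $\Delta=\min(W^{q^*}/t,1)$, with $\Delta=1$ where $\mu=0$. Let $N=kE_\mu\Delta^2=kv_{q^*}(t)/t^2$ and $c=\sum_z\mu^{q^*}\Delta$. Then
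$$\rho_k^2=b^2+v_{q^*}(t)/k=b^2(1+N),\qquad c=b+v_{q^*}(t)/t=b(1+N).\tag{14}$$

*Step 2: the upper bound.* For any $q$ and $t$, the description of $O$ in Section 2 shows that (6) has mean
$$\tfrac12+\sum_z\min(\mu^q,t\mu)\Big(\prod_js_j-\tfrac12\Big).$$
Its absolute bias is at most $b_q(t)/2$. By Jensen's inequality its variance is at most $v_q(t)/(4n)$. Thus
$$4\sup_sE_s(\hat\psi-\psi^q)^2\le b_q(t)^2+v_q(t)/n.\tag{15}$$
Apply (14) with $k=n$.

*Step 3: one perturbation for all implementations.* The set $\{\mu^q:q\in\mathcal G\}$ is convex. To see this, take a convex combination $e_j$ of $\prod_{i\le j}q_i$ and $\prod_{i\le j}q_i'$, with coefficients not depending on $j$. The ratios $e_j/e_{j-1}$, completed arbitrarily where $e_{j-1}=0$, define an implementation with the required path law.

The map $y\mapsto E\{y-t\mu(z)U\}_+$ is 1-Lipschitz and differentiable on $[0,\infty)$. Its derivative at $\mu^{q^*}(z)$ is $\Delta(z)$. Optimality of $q^*$ and dominated convergence therefore give
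$$\sum_z\mu^q\Delta\ge c\qquad\text{for all }q\in\mathcal G.\tag{16}$$

We now reduce $\Delta$ so that equality holds for every $q$. Define $Q_{J-1}=\Delta$ and
$$\underline Q_j(h)=\min_{a\in\mathcal A_j(h)}Q_j(h,a),\qquad Q_{j-1}(h,a)=\sum_lp_j(l\mid h,a)\underline Q_j(h,a,l).$$
This is the dynamic program for minimizing the left side of (16), so $E\underline Q_0=c$. On adherent paths set
$$\Delta'=\Delta\prod_j\underline Q_j(h_j)/Q_j(h_j,a_j),$$
with $0/0=1$. Set $\Delta'=0$ elsewhere. Then $0\le\Delta'\le\Delta$.

By backward induction, the mean of $\Delta'$ given an adherent $(h_j,a_j)$, under any implementation, is $\underline Q_j\prod_{i<j}\underline Q_i/Q_i$. This does not depend on $a_j$.

For $\theta\in[-1,1]$ let $s_j\equiv1$ for $j<J-1$ and $s_{J-1}=(1+\theta\Delta')/2$. This family lies in $\mathcal S_0$ and has $\psi=(1+\theta c)/2$. Hence $4M_n^-$ is at least $c^2$ times the minimax risk for $\theta$.

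*Step 4: the lower bounds.* Let $N'=nN/k$. The sample score $\dot\ell$ for $\theta$ has mean zero and variance
$$nE_\mu\{\Delta'^2/(1-\theta^2\Delta'^2)\}\le N'/(1-\theta^2).$$
For $r>0$, give $\theta$ the prior density proportional to $(1-\theta^2)^{r/2-1}$, under which $E\theta^2=1/(r+1)$. For any estimator $\hat\theta\in[-1,1]$, integration by parts gives
$$E\big[(\hat\theta-\theta)\{(1-\theta^2)\dot\ell-r\theta\}\big]=E(1-\theta^2)=\frac r{r+1}.$$
The term in braces has second moment at most $r(N'+r)/(r+1)$. By Cauchy–Schwarz, the Bayes risk is at least $r/\{(r+1)(N'+r)\}$.

Take $r=\sqrt{N'}$, or let $r\downarrow0$ if $N'=0$. Then, by (14),
$$4M_n^-\ge\frac{c^2}{(1+\sqrt{nN/k})^2}\ge\frac{c^2}{(1+N)(1+n/k)}=\frac k{n+k}\rho_k^2 .$$

For the second bound take $k=n$, and let $P_\pm$ be the laws of the sample at $\theta=\pm1$. Their affinity satisfies
$$\sum\sqrt{P_+P_-}=\big(E_\mu\sqrt{1-\Delta'^2}\big)^n\ge1-N.$$
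Under the uniform prior on $\{\pm1\}$, the Bayes risk for $\theta$ is $\sum2P_+P_-/(P_++P_-)$. By Cauchy–Schwarz this is at least the squared affinity. Therefore
$$4M_n^-\ge c^2(1-N)_+^2\ge b^2(1-2N)=3b_n^2-2\rho_n^2.\qquad∎$$

We record one consequence. For any $q$ and $t'$, (16) and Cauchy–Schwarz give
$$c\le b_q(t')+E_\mu\{\min(W^q,t')\Delta\}\le\{b_q(t')^2+v_q(t')/k\}^{1/2}(1+N)^{1/2}.$$
Together with (14), this shows that
$$\rho_k^2=\min_{q,t'}\{b_q(t')^2+v_q(t')/k\}.\tag{17}$$

**Proof of Corollary 2.1.** (a) Suppose $\rho_n\to0$. Then $b_n\to0$ by (14), and $E(1-nb_n\Pi)_+\le b_{q^*}(nb_n)=b_n$. Hence $n\Pi\to\infty$ in probability.

Conversely, if $n\Pi\to\infty$ in probability, choose $t_n=o(n)$ with $E(1-t_n\Pi)_+\to0$. Since $v_q(t)\le t$, Theorem 1 and (17) give $\rho_n\to0$.

(b) As $t\to\infty$, $2g_q(t)$ increases to $\sum_z(\mu^q)^2/\mu$. By Cauchy–Schwarz, the minimum of $\sum_aq_a^2S_a/f_a$ over probability vectors is $(\sum_af_a/S_a)^{-1}$, attained at $q_a\propto f_a/S_a$. Backward induction therefore gives $\min_q\sum_z(\mu^q)^2/\mu=R$, with the stated minimizer. In particular $\sup_t2g(t)\le R$.

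For the reverse inequality, take minimizers of $g_q(t)$ along a sequence $t\to\infty$, and pass to a subsequence converging pointwise to some $q$. Fatou's lemma and monotonicity in $t$ give $g_q(t')\le\sup_tg(t)$ for every $t'$. Hence $R\le\sup_t2g(t)$.

It follows that $k\rho_k^2=\max_t\{2g(t)-t^2/k\}\to R$. Apply (5) with $k=\eta n$, let $n\to\infty$, and then let $\eta\downarrow0$. Attainment follows from (15). ∎

## Appendix C. Proofs for Section 6.2

**Existence of a solution to (7).** For $r\in(0,1)$, the contraction mapping theorem gives a solution of
$$u_r(x)=-\log\sum_{a\in\mathcal A(x)}f(a\mid x)e^{-r\,pu_r(x,a)}=\min_q\sum_aq_a\Big\{\log\frac{q_a}{f(a\mid x)}+r\,pu_r(x,a)\Big\}.$$
This is a discounted control problem with one-step costs in a fixed interval $[0,C]$. So $0\le(1-r)u_r\le C$.

Choose permitted treatments uniformly until the chain hits $x'$, and optimally afterwards. This bounds $u_r(x)-u_r(x')$ by $C$ times a finite mean hitting time. Along a subsequence $r\uparrow1$, the pair $\{(1-r)u_r(x_0),\,u_r-u_r(x_0)\}$ thus converges to a solution $(\kappa,u)$.

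The main step in the proof of Theorem 3 is a normal approximation for the nonlinear recursion.

**Lemma 1.** *Under Condition M with $\sigma>0$,*
$$\sup_y\Big|\Pr(-\log\Xi\le y)-\Phi\Big(\frac{y-\kappa J+\beta\log J}{\sigma\sqrt J}\Big)\Big|=O(J^{-1/2}).$$

**Proof.** We enclose the distribution function between explicit upper and lower barriers.

*Step 1: a comparison principle.* With $m=J-j$ intervals left, $\pi_j(\cdot\mid h)$ depends only on $m$ and the state $x$. Let
$$T_m(x)=-\log\pi_j(U\mid h)-\kappa m-u(x),\qquad F_m(x,y)=\Pr\{T_m(x)\le y\}.$$
Write $E_a$ for expectation over $X'\sim p(\cdot\mid x,a)$, and put $\xi=u(X')-pu(x,a)$. By (1),
$$e^{-T_m(x)}=\sum_aq^\circ(a\mid x)e^{-T_m(x,a)},$$
where each $T_m(x,a)$ is a nonincreasing function of the same $U$ and has distribution function $E_aF_{m-1}(X',y-\xi)$.

Call $(\ell_a)$ *feasible* if $\sum_aq^\circ(a\mid x)e^{\ell_a}=1$. The events $\{T_m(x,a)\le y-\ell_a\}$ are nested. For feasible $\ell$, the event $\{T_m(x)\le y\}$ contains their intersection and is contained in their union. Hence
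$$\min_aE_aF_{m-1}(X',y-\ell_a-\xi)\le F_m(x,y)\le\max_aE_aF_{m-1}(X',y-\ell_a-\xi).\tag{18}$$

*Step 2: the barriers.* Let $\zeta=y/(\sigma\sqrt m)$ and
$$\Gamma_i=\partial_y^i\Phi(\zeta),\qquad B=m^{-3/4}\operatorname{sech}\zeta,\qquad B_i=\partial_y^iB.$$
Then $\partial_m\Gamma_i=\sigma^2\Gamma_{i+2}/2$, $B_i=O(m^{-i/2}B)$ and $\phi(\zeta)\le\operatorname{sech}\zeta$.

Use a bar for averages over $a\sim q^\circ(\cdot\mid x)$. Put
$$\gamma(x)=\overline{d^2},\qquad\eta(x,a)=-\tfrac16E_a\xi^3-\tfrac12E_a\{\chi(X')\xi\}.$$
By irreducibility there are a constant $\theta$ and functions $\omega_1,\omega_2$ on $\mathcal X$ such that
$$e_1=\eta-\theta+p\omega_1-\omega_1\quad\text{and}\quad e_2=-\beta\sigma^2+p\omega_2-\omega_2\quad\text{satisfy}\quad\bar e_1=\bar e_2=-\gamma/8.\tag{19}$$
The second Poisson equation is solvable precisely because $\beta\sigma^2=E^\circ\gamma/8$.

For a sign $\varsigma=\pm1$ define
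$$G_m(x,y)=\Gamma_0+\theta m\Gamma_3+\tfrac12\chi(x)(\Gamma_2+\theta m\Gamma_5)+\omega_1(x)\Gamma_3+\frac{\omega_2(x)}{\sigma^2m}\Gamma_1+\varsigma\{B+\tfrac12\chi(x)B_2\}.$$
Direct differentiation gives
$$-\partial_mB+\tfrac12\sigma^2B_2\le m^{-7/4}\big(\tfrac54-\tfrac12\zeta\tanh\zeta\big)\operatorname{sech}\zeta .$$
The bracket is below $-1$ for $|\zeta|\ge5$. We can therefore fix $K$ so large that, for all $\zeta$,
$$\Theta:=-\partial_mB+\tfrac12\sigma^2B_2-Km^{-5/4}\Gamma_1\le-m^{-7/4}\operatorname{sech}\zeta.\tag{20}$$

For large $m$ we also have, uniformly in $x$ and $y$,
$$|G_m-\Phi(\zeta)-\varsigma B|\le\tfrac12\{\Phi(-|\zeta|)+B\}.\tag{21}$$
Indeed, the left side is $O\{m^{-1/2}(1+\zeta^4)\phi(\zeta)+B/m\}$. The first of these terms is $o\{\Phi(-|\zeta|)\}$ for $|\zeta|\le\log m$ and $o(B)$ for $|\zeta|>\log m$.

Let $\delta_m=\beta/m+\varsigma Km^{-5/4}$, and define the residual
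$$\mathcal E_a=E_aG_{m-1}(X',y-\delta_m-\ell_a-\xi)-G_m(x,y).$$
We claim that for all large $m$ and all $(x,y)$, one of the following holds:

- **(i)** $\varsigma=1$ and $G_m\ge1$, or $\varsigma=-1$ and $G_m\le0$.
- **(ii)** Some feasible $\ell$ has $\varsigma\mathcal E_a\le0$ for all permitted $a$.

*Step 3: the region $|\zeta|>\log m$.* Take $\ell=0$. The Gaussian parts of both terms of $\mathcal E_a$ are within $O(m^{-3}\operatorname{sech}\zeta)$ of $I(\zeta>0)$.

At fixed $y$, replacing $m$ by $m-1$ increases $|\zeta|$ by at least $|\zeta|/(2m)$. For large $m$ it therefore multiplies $B$ by at most $1-\log m/(4m)$. Since $E_a\xi=0$, the displacement in $y$ changes the expectation of $B$ by a factor $1+O(1/m)$. Also $B_2=O(B/m)$. Thus
$$\varsigma\mathcal E_a\le B\{-\log m/(4m)+O(1/m)\}<0,$$
and (ii) holds.

*Step 4: the region $|\zeta|\le\log m$.* Write $\phi=\phi(\zeta)$, and let $\tilde O$ denote bounds up to a fixed power of $\log m$.

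For large $m$, the inequality $B>\phi/2$ forces $|\zeta|\ge6$, and hence $\Phi(-|\zeta|)\le B/3$. If in addition $\varsigma\zeta>0$, then (21) gives (i). In all remaining cases
$$\Omega:=\Gamma_1+\varsigma B_1=\frac{\phi-\varsigma B\tanh\zeta}{\sigma\sqrt m}\asymp\frac{\phi+B}{\sqrt m}.\tag{22}$$

In this region $\Gamma_i=\tilde O(m^{-i/2}\phi)$ for $i\ge1$. Over one step, $\phi$ and $B$ change by bounded factors. For $\ell_a=\tilde O(m^{-1/2})$, Taylor's theorem gives
$$E_a\Gamma_i(m-1,y-\delta_m-\ell_a-\xi)=\Gamma_i-(\ell_a+\delta_m)\Gamma_{i+1}+\tfrac12(w-\sigma^2)\Gamma_{i+2}-\tfrac16E_a\xi^3\,\Gamma_{i+3}+\tilde O(m^{-(i+4)/2}\phi),$$
$$E_aB(m-1,y-\delta_m-\ell_a-\xi)=B-\partial_mB-\ell_aB_1+\tfrac12wB_2+\tilde O(m^{-3/2}B).$$

Now consider the state-dependent terms of $G_m$, up to errors $\tilde O(m^{-2}\operatorname{sech}\zeta)$. The term $\tfrac12\chi\Gamma_2$ contributes
$$\tfrac12(p\chi-\chi)\Gamma_2-\tfrac12E_a\{\chi(X')\xi\}\Gamma_3$$
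to $\mathcal E_a$. Each of the others contributes only the expected change in its coefficient. For example, $\omega_1\Gamma_3$ contributes $(p\omega_1-\omega_1)\Gamma_3$. Collecting terms,
$$\mathcal E_a=-\ell_a\Omega+\tfrac d2(\Gamma_2+\varsigma B_2)+\theta m\big(\tfrac d2\Gamma_5-\ell_a\Gamma_4\big)+e_1\Gamma_3+\frac{e_2\Gamma_1}{\sigma^2m}+\varsigma\Theta+\tilde O(m^{-2}\operatorname{sech}\zeta).\tag{23}$$

Choose $\ell=\ell^{(1)}+\ell^{(2)}+\ell^{(3)}-\ell^{(0)}$, where
$$\ell^{(1)}=\frac{d\,\Gamma_2}{2\Gamma_1}=-\frac{d\,\zeta}{2\sigma\sqrt m},\qquad\ell^{(2)}=\frac{\theta m(\tfrac d2\Gamma_5-\ell^{(1)}\Gamma_4)+e_1\Gamma_3}{\Gamma_1}+\frac{e_2}{\sigma^2m},\qquad\ell^{(3)}=\varsigma\,\frac{\tfrac d2B_2-\ell^{(1)}B_1}{\Omega},$$
and $\ell^{(0)}$ is the constant that makes $\ell$ feasible. With $r=B/(\phi+B)$, (22) gives
$$\ell^{(1)}=\tilde O(m^{-1/2}),\qquad\ell^{(2)}=\tilde O(m^{-1}),\qquad\ell^{(3)}=\tilde O(rm^{-1/2}).$$

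Terms proportional to $d$ average to zero under $q^\circ$. These are $\ell^{(1)}$, $\ell^{(3)}$ and the term multiplied by $\theta m$ in $\ell^{(2)}$. Since $\Gamma_3/\Gamma_1=(\zeta^2-1)/(\sigma^2m)$, (19) gives
$$\overline{\ell^{(2)}}=-\frac{\gamma\zeta^2}{8\sigma^2m}=-\tfrac12\overline{(\ell^{(1)})^2}.$$
Expanding the exponential in the feasibility condition therefore yields $\ell^{(0)}=\tilde O(m^{-3/2}+r/m)$.

Substitute this $\ell$ into (23). By construction, the first five terms reduce to
$$\ell^{(0)}\Omega-\varsigma\ell^{(2)}B_1-\theta m(\ell-\ell^{(1)})\Gamma_4=\tilde O(m^{-2}\phi+m^{-3/2}B),$$
where we used $r(\phi+B)=B$. So $\varsigma\mathcal E_a=\Theta+\tilde O(m^{-2}\operatorname{sech}\zeta)$. By (20) this is negative for large $m$, which proves the claim.

*Step 5: induction.* Fix $m_0\ge\sigma^{-2}$ such that (21) and the claim hold for $m\ge m_0$. We first choose a constant $c_{m_0}$, depending on $\varsigma$, so that at $m=m_0$
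$$\varsigma\{G_m(x,y+c_m)-F_m(x,y)\}\ge0\quad\text{for all }x,y.\tag{24}$$

After $m_0$ steps, the quantile functions lie between $\alpha$ and a positive multiple of $\alpha$. So for some $C_0$ we have $F_{m_0}(x,y)=0$ for $y<-C_0$, and $1-F_{m_0}(x,y)\le e^{C_0-y}$ for all $y$.

If $\varsigma=1$, (21) shows that $G_{m_0}\ge0$ everywhere and $G_{m_0}\ge1$ for large $y$. A large positive $c_{m_0}$ then gives (24).

If $\varsigma=-1$, (21) shows that $G_{m_0}\le0$ for sufficiently negative $y$. It also shows that $1-G_{m_0}\ge B/2\ge\tfrac12m_0^{-3/4}e^{-|y|}$ everywhere. A large negative $c_{m_0}$ then gives (24).

Set $c_m=c_{m-1}+\delta_m$, and apply the claim at $y+c_m$. In case (i), (24) holds because $0\le F_m\le1$. In case (ii), it follows from (24) at $m-1$ and (18). Hence (24) holds for all $m\ge m_0$.

For both signs, $c_J=\beta\log J+O(1)$ and $\sup|G_J-\Phi(\zeta)|=O(J^{-1/2})$. Averaging over $X_0$ and using the boundedness of $u$ completes the proof. ∎

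**Proof of Theorem 3.** Let $\sigma>0$ and
$$\Lambda(t)=\Phi\{(\kappa J-\beta\log J-\log t)/(\sigma\sqrt J)\}.$$
Lemma 1 gives $\Pr(t\Xi<1)=\Lambda(t)+O(J^{-1/2})$ uniformly in $t$. Also $|\Lambda(tr)-\Lambda(t)|\le|\log r|/(\sigma\sqrt J)$. Hence
$$E(1-t\Xi)_+=\int_0^1\Pr(t\Xi<r)\,dr=\Lambda(t)+O(J^{-1/2}).$$
Since $b|\log b|$ is bounded on $(0,1]$, (4) gives $\rho_n^2=\Lambda(n)^2+O(J^{-1/2})$.

At $t=nb_n$, (13) gives $b_n=E(1-t\Xi)_++O(J^{-1/2})$. So
$$\rho_n^2-b_n^2=2b_n\{E(1-t\Xi)_+-b_n\}=O(J^{-1/2}).$$
The upper bound and the second lower bound in (5) now prove (8).

Because $\Xi\le1$, Lemma 1 forces $\kappa>0$. Inverting (8) at $\varepsilon^2$ determines the argument of $\Phi$ to within $O(J^{-1/2})$. It therefore determines $\log n^*$ to within $O(1)$, which is (9).

If $\sigma=0$, then $\xi=0$ almost surely for every permitted $(x,a)$. The recursion in Step 1 keeps $T_m(x)$ stochastically between $-\log U-\max u$ and $-\log U-\min u$. So $\Xi$ lies stochastically between two constant multiples of $e^{-\kappa J}U$.

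When $\Xi$ is replaced by $aU$ for a constant $a$, (4) equals $1/(1+ka)$. Thus $\rho_k^{-2}-1\asymp ke^{-\kappa J}$. The upper bound in (5) gives $n^*=O(e^{\kappa J})$. The first lower bound, with $k$ a large multiple of $n$, gives the reverse inequality. ∎

**Proof of Corollary 3.1.** Under the stationary law of $q$, the function $\log(q^\circ/f)=\kappa+u-pu$ has mean $\kappa$. So $\log(q/f)$ has mean $\kappa_q$. By the ergodic theorem, $J^{-1}\log W^q\to\kappa_q$ in $\mu^q$-probability.

Fix $\eta>0$. If $n\ge e^{(\kappa_q+2\eta)J}$, then (15) with $t=e^{(\kappa_q+\eta)J}$ tends to zero.

If $n\le e^{(\kappa_q-2\eta)J}$, let $\Delta=I\{W^q>e^{(\kappa_q-\eta)J}\}$. Then $\sum\mu^q\Delta\to1$ and $nE_\mu\Delta^2\to0$. The two-point argument in Appendix B, applied with this $\Delta$, gives a lower bound tending to $1/4$.

Finally, the representative intervention equals $q^\circ$ exactly when $pu(x,\cdot)$ is constant on each $\mathcal A(x)$. ∎

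## Appendix D. Proofs for Section 7

**Proof of Theorem 4.** Rearranging the sum gives
$$\hat D=\hat W_{J-1}Y_J+\sum_jY_j(\hat W_{j-1}-\hat W_j)\hat V_j.\tag{25}$$
Moreover,
$$E(\hat W_{j-1}-\hat W_j\mid H_j,Y_j=1)=\hat W_{j-1}\hat R_j\sum_{a\in\mathcal A_j}(\hat f_j-f_j)/\hat S_j.$$
If $\hat f=f$, the sum in (25) has mean zero and the first term has mean $\psi^{\hat q}$. Under (3), replacing every $\hat V_j$ by $V_j$ makes $E\hat D=\psi$ for any working weights. Subtracting that version of (25) gives (11).

Apply (11) at a nearby law in the model, using the functions of the original law as working functions. The right side is of second order, so $D-\psi$ is a gradient. To show that it is efficient, we exhibit a submodel with score $D-\psi$.

Keep $f$ fixed and multiply $p_0$ by $1+\theta(V_0-\psi)$. Multiply the conditional law of $(Y_{j+1},L_{j+1})$ by $1+\theta\tilde W_j(Y_{j+1}V_{j+1}-V_j)$. This path has the required score.

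Put $V_j^\theta=V_j+\theta\tilde W_{j-1}\tilde R_j$. At adherent $(h,a)$ we have $\tilde W_j\tilde S_j=\tilde W_{j-1}\tilde R_j$, and so
$$E_\theta(Y_{j+1}V^\theta_{j+1}\mid h,a,Y_j=1)=V_j+\theta\tilde W_j\tilde S_j+O(\theta^2)=V_j^\theta+O(\theta^2).$$
The left side is a positive multiple of the perturbed $s_j(h,a)$. Rescaling each such probability by a factor $1+O(\theta^2)$ makes (3) hold exactly. For small $\theta$ this gives a path in the model with the same score.

The terms of $D-\psi$ are orthogonal. By (10), the $j$th term of the sum has variance
$$E(Y_j\tilde W_{j-1}^2\tilde R_j)-E(Y_{j+1}\tilde W_j^2\tilde R_{j+1}).$$
These variances telescope to $E\tilde R_0$. ∎

**Proof of Proposition 1.** Use hats for quantities computed from the estimated design. For any $q$ and $t$,
$$\hat b_q(e^\eta t)\le e^\eta b_q(t),\qquad\hat v_q(e^\eta t)\le e^{4\eta}v_q(t).$$
By (17), $\hat\rho_n\le e^{2\eta}\rho_n$.

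Under the estimated design and the true $s$, the bias and second moment bounds behind (15) apply. The weight $\bar W$ vanishes off adherent records and has mean at most one. Changing to the true design multiplies the probability of each adherent record by a factor between $e^{-2\eta}$ and $e^{2\eta}$.

This change moves the mean of $\hat\psi$ by $O(\eta)$ and multiplies the variance bound by at most $e^{2\eta}$. It also moves $\psi^{\hat q}$ by $O(\eta)$. Since $\rho_n\le1$, the first claim follows.

Under Condition M, the procedure needs only $f(a\mid x)$, $p(x'\mid x,a)$ and the law of $X_0$. Estimate these by empirical frequencies from $J^4$ individuals, using each individual's first relevant adherent visit.

By irreducibility and the bound on $s_j$, each permitted $(x,a)$ is reached and survived by interval $|\mathcal X|+1$ with probability bounded away from zero. Hoeffding's inequality then gives relative errors $O(J^{-3/2})$, except on an event of probability $O(e^{-cJ})$ for some $c>0$. Zero probabilities are estimated exactly.

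Apply the first claim to the remaining $n-J^4\ge n/2$ individuals with $\eta=O(J^{-1/2})$, and truncate the estimate to $[0,1]$. Halving $n$ changes (8) by $O(J^{-1/2})$. ∎

## References

1. Robins JM. A new approach to causal inference in mortality studies with a sustained exposure period. *Math Model* 1986; 7.
2. Cain LE, Robins JM, Lanoy E, Logan R, Costagliola D and Hernán MA. When to start treatment? A systematic approach to the comparison of dynamic regimes using observational data. *Int J Biostat* 2010; 6(2).
3. Wanis KN, Sarvet AL, Wen L, Block JP, Rifas-Shiman SL, Robins JM and Young JG. Grace periods in comparative effectiveness studies of sustained treatments. arXiv:2212.11398.
4. Webster-Clark M, Li Y, Dell'Aniello S and Platt RW. The complex estimand of clone-censor-weighting when studying treatment initiation windows. arXiv:2404.15073.
5. Young JG, Logan RW, Robins JM and Hernán MA. Inverse probability weighted estimation of risk under representative interventions in observational studies. *J Am Stat Assoc* 2019; 114.
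6. Taubman SL, Robins JM, Mittleman MA and Hernán MA. Intervening on risk factors for coronary heart disease: an application of the parametric g-formula. *Int J Epidemiol* 2009; 38.
7. Wen L, Marcus JL and Young JG. Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. arXiv:2112.00807.
8. Crump RK, Hotz VJ, Imbens GW and Mitnik OA. Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 2009; 96.
9. Li F, Morgan KL and Zaslavsky AM. Balancing covariates via propensity score weighting. *J Am Stat Assoc* 2018; 113.
10. Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. *J Am Stat Assoc* 2019; 114.
11. McClean A, Levis AW, Williams N and Díaz I. Longitudinal weighted and trimmed treatment effects with flip interventions. arXiv:2506.09188.
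12. Ma C, Zhu B, Jiao J and Wainwright MJ. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
13. Chatterjee S and Diaconis P. The sample size required in importance sampling. *Ann Appl Probab* 2018; 28.
14. Liu L, Shahn Z, Robins JM and Rotnitzky A. Efficient estimation of optimal regimes under a no direct effect assumption. arXiv:1908.10448.
15. Dhaene J, Denuit M, Goovaerts MJ, Kaas R and Vyncke D. The concept of comonotonicity in actuarial science and finance: theory. *Insur Math Econ* 2002; 31.
16. Donoho DL. Statistical estimation and optimal recovery. *Ann Stat* 1994; 22.
17. Gill RD and Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1995; 1.
18. Ziebart BD, Bagnell JA and Dey AK. Modeling interaction via the principle of maximum causal entropy. *Proc ICML* 2010.
19. Neu G, Jonsson A and Gómez V. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.
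20. Wagner AB, Shende NV and Altuğ Y. A new method for employing feedback to improve coding performance. *IEEE Trans Inf Theory* 2020; 66.
21. VanderWeele TJ. Concerning the consistency assumption in causal inference. *Epidemiology* 2009; 20.
22. Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W and Robins J. Double/debiased machine learning for treatment and structural parameters. *Econom J* 2018; 21.
23. Kallus N and Uehara M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J Mach Learn Res* 2020; 21.
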